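# The number of solutions passing the ranking test in a class of 0-1 programming problems and an application

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xie and Xiong solved a class of nested concave 0-1 programming problems with $n$ items and $m$ levels by means of a test that compares a solution with $m(m+1)/2$ rankings of the items. We ask how many solutions pass this test, for fixed $m$. The worst-case number has order $n^{m(m+1)/2}$, and no list of smaller order computed from the rankings alone is sure to contain an optimum. In two random models the expected number has order $n^{m(m+3)/4}$, and we find the leading constant. The first model has independent items with a continuous positive density on a cube; here we count all solutions if $m=2$, and those whose classes all have linear size if $m\geqslant3$. The second is the logit model, where we count all solutions for every $m$. If the test is extended to cyclic exchanges of at most $h$ items, the worst-case exponent becomes the largest number of edges in a graph on $m+1$ vertices with no cycle of length at most $h$.

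**Keywords** 0-1 programming, rankings, cyclic monotonicity, random instances, Turán numbers

**MSC(2020):** 90C09, 60D05, 05C35

## 1 Introduction

A common way to solve a structured 0-1 programming problem is to derive a necessary condition for optimality and to search the solutions that satisfy it. The value of such a condition depends on how many solutions it leaves. Wang, Xie and Xiong [13] took this approach to the problem

$$\text{Min}\quad f(x)=\sum_{j=1}^m\Big(b_j\sum_{i=1}^n a_ix_{ji}\Big)^s-\sum_{j=1}^m\sum_{i=1}^n c_{ji}x_{ji},\tag{1}$$

$$\text{s.t.}\quad x_{1i}\leqslant x_{2i}\leqslant\cdots\leqslant x_{mi},\qquad x_{ji}\in\{0,1\},$$

where $0<s<1$ and $a_i,b_j,c_{ji}>0$. A feasible solution divides the items into classes $S_1,\ldots,S_{m+1}$, where $i\in S_k$ means that $x_{ji}=1$ exactly for $j\geqslant k$. For each $k<l$, rank the items by $(c_{ki}+\cdots+c_{l-1,i})/a_i$. Theorem 4.1 of [13] states that an optimal solution places all of $S_k$ above all of $S_l$ in this ranking. We call a solution that passes all these comparisons *admissible*. The test led in [13] to a search through $O(n^{m(m+1)/2})$ candidates.

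The test has relatives in several fields. It is the weak monotonicity of mechanism design, which is a special case of cyclic monotonicity [10]. Saks and Yu [11] proved that the two notions agree on convex domains with finitely many outcomes. On finite sets they differ, and Jiang et al. [6] gave conditions under which pairwise exchanges still certify optimality. For generic data there are exactly $\binom{n+m}{m}$ cyclically monotone solutions, one for each vector of class sizes (see [3] for the geometry). The rankings form a system of permutations in the sense of Ardila and Ceballos [2]. The closest counting result known to us is that of Alon and Onn [1], who found the worst-case order of the number of partitions of a point set whose parts are pairwise separated by arbitrary hyperplanes.

We know of no earlier estimate of the number of admissible solutions beyond the upper bound in [13] and the generic lower bound $\binom{n+m}{m}$. In this paper we show that the upper bound gives the right order in the worst case. On random data, the exponent lies exactly halfway between $m$ and $m(m+1)/2$. Our results concern the strength of the test. They are not lower bounds for arbitrary algorithms: Problem (1) is a submodular minimization over a lattice, to which the methods of [5] apply.

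Section 2 treats the worst case and random items with a density on a cube. Section 3 gives a closed formula for a logit model of the supply chain problem in [13]. Section 4 extends the test to exchanges of more than two items.

## 2 Admissible solutions

Throughout, $m\geqslant2$ is fixed, and

$$D=m(m+1)/2,\qquad d=m(m-1)/2=D-m,\qquad\text{so that}\quad D-d/2=m(m+3)/4.$$

Write $\sigma(i)=k$ if $i\in S_k$, and identify a solution with $\sigma$. Associate with item $i$ the point $y^i=(c_{1i}/a_i,\ldots,c_{mi}/a_i)$. For $y\in\mathbb R^m$, let $p_k(y)=\sum_{j=k}^m y_j$, with $p_{m+1}=0$, and let $q_{kl}=p_k-p_l$. Then $\sigma$ is admissible if

$$q_{kl}(y^i)>q_{kl}(y^{i'})\qquad\text{for all }k\ne l,\ i\in S_k,\ i'\in S_l.\tag{2}$$

When the rankings have no ties, this condition depends only on the rankings. Denote the number of admissible solutions by $N$.

**Theorem 2.1.** (a) *Every instance satisfies $N\leqslant(n+1)^D$.*

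(b) *Let $0<s<1$ and $n=gD+1$, where $g$ is a positive integer. There are $(g+1)^D$ instances with the same $a$, $b$, $s$ and the same rankings, without ties, whose optimal solutions are unique and pairwise different.*

*Proof.* Part (a). For each $k<l$, cut the corresponding ranking at a place that separates $S_k$ from $S_l$. Each cut excludes one of $k,l$ for every item, so the $D$ cuts leave at most one class for each item. There are $n+1$ choices for each cut.

Part (b). Let $G$ be the complete graph on the $m+1$ classes. For each edge $e$, create a group of items $(e,\xi)$, $\xi=1,\ldots,g$. Put $\gamma_{ek}=0$ if $k\in e$, and let the other $\gamma_{ek}$ be distinct positive integer powers of 2. Let $M=(m+1)^2g$. For each choice of $\tau_e\in\{\frac12,\frac32,\ldots,g+\frac12\}$, define scores

$$\bar p_{ik}=k(\xi-\tau_e)-M\gamma_{ek},\qquad i=(e,\xi).\tag{3}$$

If $e=\{k,l\}$ with $k<l$, the unique class of highest score for $i$ is $k$ when $\xi<\tau_e$, and $l$ otherwise. This defines $(g+1)^D$ different solutions $\sigma^\tau$.

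For any $k\neq l$, the order of the numbers $\bar p_{ik}-\bar p_{il}$ does not depend on $\tau$. Within a group, it is decided by $\xi$. Between groups, it is decided by the integers $\gamma_{ek}-\gamma_{el}$, because these differ for different $e$ and $M>2mg$.

Give these items $a_i=1$ and $c_{ji}=\Lambda+\bar p_{ij}-\bar p_{i,j+1}$, where $\Lambda>0$ makes all $c_{ji}$ positive for all $\tau$. Add one item $0$ of weight $a_0$, and let $b_j^s=\Lambda a_0^{1-s}/s$. Given $a_0$, choose the $c_{j0}$ so large that item 0 is highest in every ranking and lies in $S_1$ in every optimal solution. Uniformly for $0\leqslant v\leqslant n$,

$$(b_j(a_0+v))^s=\Lambda a_0/s+\Lambda v+o(1)\qquad(a_0\to\infty).$$

Hence, on solutions with $0\in S_1$, the objective equals a constant minus $\sum_{i\ne0}\bar p_{i\sigma(i)}$, up to $o(1)$. For large $a_0$, its unique minimizer is $\sigma^\tau$. □

Thus a list that is computed from $a$, $b$, $s$ and the rankings, and is sure to contain an optimum, needs $\Omega(n^D)$ entries in the worst case.

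We now turn to random data, under the following assumption.

**(A)** The points $y^1,\ldots,y^n$ are independent with law $\mu$, whose density $\rho$ is continuous and strictly positive on $B=[0,1]^m$ and zero elsewhere.

Let $t=(t_{kl})$ be an antisymmetric array of thresholds. Say that $k$ *beats* $l$ at $y$ if $q_{kl}(y)\geqslant t_{kl}$. The *cell* $C_k(t)$ is the set of $y\in B$ at which $k$ beats every other class. Cells overlap only in null sets, but they need not cover $B$. The uncovered mass is

$$V(t)=1-\sum_k\mu(C_k(t)).$$

Put $\lambda_j=t_{j,j+1}$ and $\eta_{kl}=t_{kl}-q_{kl}(\lambda)$. The array $\eta$ is antisymmetric and vanishes on consecutive classes, so it has $d$ free entries. The change of variables $t\mapsto(\lambda,\eta)$ preserves volume. We write $\|\eta\|$ for the maximum norm, and $B_\delta=[\delta,1-\delta]^m$.

When $\eta=0$, the cells cover $B$ and meet at $\lambda$. We need the weights of their common faces. For a nonempty set $I$ of classes, choose $k\in I$ and use the volume-preserving coordinates $z_l=q_{kl}(y-\lambda)$, $l\ne k$. Let $w_I(\lambda)$ be the integral of $\rho$, with respect to $(z_l)_{l\notin I}$, over the set

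$$z_l=0\quad(l\in I\setminus\{k\}),\qquad z_l\geqslant0\quad(l\notin I).$$

This does not depend on the choice of $k$, and it is positive when $\lambda$ is interior to $B$. In particular, $\nu(\lambda)=(w_1(\lambda),\ldots,w_{m+1}(\lambda))$ is the vector of cell masses. Define

$$Q_\lambda(\eta)=\sum_{j<k<l}w_{jkl}(\lambda)\,(\eta_{jk}+\eta_{kl}+\eta_{lj})^2.\tag{4}$$

If all the sums in parentheses vanish, then $\eta_{jl}=\eta_{j+1,l}$ whenever $l>j+1$, so $\eta=0$. Hence $Q_\lambda$ is positive definite for interior $\lambda$. Denote the determinant of its matrix by $\Delta(\lambda)$.

**Lemma 2.1.** *Assume* (A).

(a) *For interior $\lambda$, we have $V(\lambda,\eta)=\frac12Q_\lambda(\eta)+o(\|\eta\|^2)$ as $\eta\to0$.*

(b) *For each $0<\delta<1/2$, there is $\kappa>0$ such that $V(\lambda,\eta)\geqslant\kappa\min\{1,\|\eta\|^2\}$ for all $\lambda\in B_\delta$ and all $\eta$.*

*Proof.* We ignore the null set of ties. Put $\beta=\|\eta\|$ and $P_k=p_k(y-\lambda)$. If $k$ beats $l$, then $P_k\geqslant P_l-\beta$. Let $X$ be the set where at least four of the $P_k$ are within $(m+3)\beta$ of their maximum. On $X$, three independent linear forms are $O(\beta)$, so $\mu(X)=O(\beta^3)$, uniformly in $\lambda$.

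For $j<k<l$, let $U_{jkl}$ be the set where these three classes beat one another cyclically and $P_j\geqslant P_u$ for all $u\notin\{j,k,l\}$. We claim that, outside $X$, the uncovered set is the disjoint union of the $U_{jkl}$.

At an uncovered point, start from the class with the largest $P$ and pass repeatedly to a class that beats the current one. We reach a cycle of at least three classes, all within $m\beta$ of the maximum. Outside $X$, this cycle is a triangle and all other classes have smaller $P$. So the point lies in some $U_{jkl}$. Conversely, at a point of $U_{jkl}\setminus X$, the classes $j,k,l$ are within $2\beta$ of the maximum. Every other class is more than $(m+3)\beta$ below it and is therefore beaten. The point is uncovered and the triple is unique. This proves the claim, and hence

$$V=\sum_{j<k<l}\mu(U_{jkl})+O(\beta^3).\tag{5}$$

Use the coordinates $z_u=P_j-P_u$. The cyclic condition confines $(z_k,z_l)$ to a triangle of area $\frac12(\eta_{jk}+\eta_{kl}+\eta_{lj})^2$ on which $|z_k|,|z_l|\leqslant2\beta$. The other conditions defining $U_{jkl}$ are $z_u\geqslant0$. The subspace $z_k=z_l=0$ passes through the interior point $\lambda$, so it meets $\partial B$ in a relative null set. By dominated convergence, $\mu(U_{jkl})$ is the area of the triangle times $w_{jkl}(\lambda)+o(1)$. This proves (a).

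If $\lambda\in B_\delta$, then $B$ contains all points with $\max_u|z_u|\leqslant\delta/2$. For small $\beta$, therefore, $\mu(U_{jkl})$ is at least a constant times the area of its triangle. The sum of these areas is a positive definite form in $\eta$. Thus (5) gives (b) for $\beta\leqslant\beta_0$, with some $\beta_0>0$.

For $\beta>\beta_0$, choose $k<l$ with $|\eta_{kl}|=\beta$. Let $u=k$ if $\eta_{kl}>0$, and $u=l$ otherwise. Consider the points with

$$y_j<\lambda_j\ \ (j<u),\qquad y_j>\lambda_j\ \ (j\geqslant u),\qquad |y_j-\lambda_j|<\min\{\delta,\beta_0/m\}\ \ (\text{all }j).$$

Every class other than $u$ is beaten by its neighbour in the direction of $u$. Since $|P_k-P_l|<\beta$, class $u$ is beaten by the other member of $\{k,l\}$. These points are uncovered, and their mass is bounded below by a positive constant. □

Call a solution *$\varepsilon$-balanced* if each class has at least $\varepsilon n$ items.

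**Theorem 2.2.** *Assume* (A). *Let $\varphi$ be a continuous function on the simplex of class proportions that vanishes near its boundary. Then*

$$\lim_{n\to\infty}n^{-m(m+3)/4}\;\mathbb E\!\!\sum_{\sigma\ \mathrm{admissible}}\!\!\varphi\Big(\frac{|S_1|}n,\ldots,\frac{|S_{m+1}|}n\Big)=(2\pi)^{d/2}\int_B\varphi(\nu(\lambda))\,\frac{\prod_{k<l}w_{kl}(\lambda)}{\sqrt{\Delta(\lambda)}}\,d\lambda.\tag{6}$$

*In particular, for every sufficiently small fixed $\varepsilon>0$, the expected number of $\varepsilon$-balanced admissible solutions is $\Theta(n^{m(m+3)/4})$.*

*Proof.* We count solutions through the few items that determine them, as is done for random convex hulls [9]. For an admissible solution with $S_1,\ldots,S_m$ nonempty, put

$$t_{kl}=-t_{lk}=\min_{i\in S_k}q_{kl}(y^i),\qquad k<l,$$

and call the minimizing item the *witness* of $(k,l)$. By (2), each $y^i$ lies in $C_{\sigma(i)}(t)$. Almost surely, the witnesses determine the solution.

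Conversely, choose distinct items $i_{kl}$, $k<l$, and put $t_{kl}=q_{kl}(y^{i_{kl}})$. Almost surely, they are the witnesses of an admissible solution if and only if each $y^{i_{kl}}$ lies in $C_k(t)$ and every other item is covered. The solution assigns $i_{kl}$ to class $k$ and every other item to its cell.

Choose $\varepsilon>0$ such that $\varphi$ vanishes whenever some proportion is below $\varepsilon$. Choose $\delta$ with $\mu(B\setminus B_\delta)<\varepsilon/2$. We have $y_j\geqslant\lambda_j$ on $C_j(t)$ and $y_j\leqslant\lambda_j$ on $C_{j+1}(t)$. So if $\lambda\notin B_\delta$, some cell lies in $B\setminus B_\delta$. Except with exponentially small probability, fewer than $\varepsilon n$ items lie in that set. By Theorem 2.1(a), the solutions with $\lambda\notin B_\delta$ contribute $o(1)$ to the expectation. Likewise, $\varphi(\nu(\lambda))=0$ outside $B_\delta$. We may therefore restrict $\lambda$ to $B_\delta$.

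Suppose that exactly $r\leqslant D$ distinct items serve as witnesses. There are $O(n^r)$ ways to choose them and their roles. An item of class $k$ can witness only pairs $(k,l)$, and the corresponding forms $q_{kl}$ are linearly independent. Hence, for each choice, $t$ has a bounded density with bounded support. Given the witnesses, the remaining items are all covered with probability $(1-V(t))^{n-r}$. By Lemma 2.1(b), the total contribution is

$$O\Big(n^r\int_{\mathbb R^d}e^{-\kappa' n\|\eta\|^2}\,d\eta\Big)=O(n^{r-d/2})\tag{7}$$

for some $\kappa'>0$. This is negligible if $r<D$.

For $r=D$, the contribution is exactly

$$n(n-1)\cdots(n-D+1)\int_{B_\delta}\int_{\mathbb R^d}\prod_{k<l}W_{kl}(t)\,(1-V(t))^{n-D}\,\Phi_n(t)\,d\eta\,d\lambda.\tag{8}$$

Here $W_{kl}(t)$ is the integral of $\rho$, in the coordinates $z$, over the face $q_{kl}=t_{kl}$ of $C_k(t)$. The factor $\Phi_n(t)$ is the conditional mean of $\varphi$ given that the other items are covered. Under this condition, they choose their classes independently with probabilities $\mu(C_k(t))/(1-V(t))$.

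Substitute $\eta=\zeta/\sqrt n$, and fix $\lambda$ and $\zeta$. Then $W_{kl}(t)\to w_{kl}(\lambda)$. By Chebyshev's inequality, $\Phi_n(t)\to\varphi(\nu(\lambda))$. By Lemma 2.1(a), $(1-V)^{n-D}\to e^{-Q_\lambda(\zeta)/2}$. By Lemma 2.1(b), the integrand is $O(e^{-\kappa'\|\zeta\|^2})$. Dominated convergence and the Gaussian integral now give (6).

For the last assertion, bound the indicator of $\varepsilon$-balance above and below by two such functions $\varphi$. The lower one can be chosen to give a positive integral, because the cell masses are bounded away from zero for $\lambda\in B_{1/4}$. □

The determinant in (6) has a combinatorial meaning. As in Kalai [7], the Cauchy–Binet formula gives $\Delta=\sum_T|H_1(T;\mathbb Z)|^2\prod_{jkl\in T}w_{jkl}$. The sum is over the two-dimensional complexes on the $m+1$ classes with all edges, $d$ triangles and finite first homology group.

For $m=2$, the main case of [13], no balance condition is needed.

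**Corollary 2.1.** *Assume* (A) *with $m=2$. Then*

$$\mathbb EN\sim\sqrt{2\pi}\;n^{5/2}\int_B\frac{w_{12}w_{13}w_{23}}{\sqrt\rho}\,d\lambda.$$

*For the uniform density, $\mathbb EN\sim\frac{\sqrt{2\pi}}{20}\,n^{5/2}$.*

*Proof.* There are $O(n^2)$ admissible solutions with $S_1$ or $S_2$ empty, or with fewer than three distinct witnesses. The others are counted by (8), with $\Phi_n=1$ and $B$ in place of $B_\delta$. Here $\Delta=\rho(\lambda)$ and $\eta=\eta_{13}\in[-2,2]$. It remains to dominate the integrand on all of $B$.

If $\eta>0$, put $A=(1-\lambda_1)(1-\lambda_2)$. The rectangle $0<y_j-\lambda_j<\eta(1-\lambda_j)/2$ is uncovered. Also, $W_{12}=O(1-\lambda_2)$ and $W_{13}=O(1-\lambda_1)$.

If $\eta<0$, put $A=\lambda_1\lambda_2$. The rectangle $0<\lambda_j-y_j<|\eta|\lambda_j/2$ is uncovered. Also, $W_{23}=O(\lambda_1)$ and $W_{13}=O(\lambda_2)$.

In both cases the integrand is $O(Ae^{-\kappa A\zeta^2})$ for some $\kappa>0$. Its integral over $\zeta$ is $O(\sqrt A)$, so dominated convergence applies.

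For the uniform density, $w_{12}=1-\lambda_2$, $w_{23}=\lambda_1$ and $w_{13}=\min\{1-\lambda_1,\lambda_2\}$. The integral of their product is $\int_0^1(1-u)^4/4\,du=1/20$. □

For $m\geqslant3$, we have not proved that the unbalanced solutions are negligible under (A). The next section counts all solutions, for every $m$, in a different model.

## 3 An application

In the supply chain model of [13], the items are retailers, $a_i$ is a demand variance, and a class is a length of early order commitment. The number $p_k(y^i)$ is the saving of retailer $i$, per unit of variance, from choosing class $k$ rather than the longest commitment.

The logit model of discrete choice describes the value of each alternative as a common term plus independent Gumbel noise. Accordingly, suppose that

$$c_{ji}/a_i=\Lambda_j+G_{ij}-G_{i,j+1},\tag{9}$$

where the $G_{ik}$ are independent and $\Pr(G_{ik}\leqslant u)=\exp(-e^{-u})$. The $\Lambda_j$ may be any numbers, possibly depending on the sample, that make all $c_{ji}$ positive. They do not affect the rankings.

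**Theorem 3.1.** *Under* (9), *for every fixed $m\geqslant2$,*

$$\mathbb EN\sim\pi^{m(m-1)/4}\;\frac{\Gamma\big((m+1)/2\big)^{m+1}}{\Gamma\big((m+1)^2/2\big)}\;n^{m(m+3)/4}.\tag{10}$$

*Proof.* Fix a solution with positive class sizes $\mathbf n=(n_1,\ldots,n_{m+1})$. The variables $X_{ik}=e^{-G_{ik}}$ are independent standard exponentials. Put

$$M_{kl}=\min_{i\in S_k}X_{il}/X_{ik},\qquad Y_k=\Big(\sum_{i\in S_k}X_{ik}\Big)^{1/2}.$$

Condition (2) says that $M_{kl}M_{lk}>1$ for all $k<l$. Given all the $X_{i\sigma(i)}$, the $M_{kl}$ are independent exponentials with rates $Y_k^2$. With $u=Y_kY_l$, the conditional probability that $M_{kl}M_{lk}>1$ is

$$\int_0^\infty e^{-v-u^2/v}\,dv=e^{-2u}\chi(u),\qquad \chi(u)=\int_{-\infty}^{\infty}e^{-\theta^2}\frac{\theta^2+2u}{\sqrt{\theta^2+4u}}\,d\theta,$$

where we substituted $\theta=\sqrt v-u/\sqrt v$. The fraction lies between $\sqrt u$ and $\sqrt u+|\theta|$. Hence

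$$\sqrt{\pi u}\leqslant\chi(u)\leqslant1+\sqrt{\pi u}.\tag{11}$$

The $Y_k$ are independent, with densities $2Y_k^{2n_k-1}e^{-Y_k^2}/\Gamma(n_k)$. The exponential factors combine into a square, so the solution is admissible with probability

$$\int_{\mathbb R_+^{m+1}}e^{-(\sum_kY_k)^2}\prod_k\frac{2Y_k^{2n_k-1}}{\Gamma(n_k)}\prod_{k<l}\chi(Y_kY_l)\,dY.$$

Substitute $Y_k=\sqrt Z\,\omega_k$, where $\sum_k\omega_k=1$. The probability becomes

$$2^m\frac{\Gamma(n)}{\Gamma(2n)}\prod_k\frac{\Gamma(2n_k)}{\Gamma(n_k)}\;\mathbb E\prod_{k<l}\chi(Z\omega_k\omega_l),$$

where $Z$ has the Gamma$(n)$ law, $\omega$ has the Dirichlet$(2\mathbf n)$ law, and they are independent.

Let $N(\mathbf n)$ count the admissible solutions with sizes $\mathbf n$, and put $\psi(u)=\Gamma(u+1)/\Gamma(u+\frac12)$. Multiplying by $n!/\prod_kn_k!$ and using the duplication formula, we obtain the exact identity

$$\mathbb EN(\mathbf n)=\pi^{-m/2}\,\frac{\psi(n)}{\prod_k\psi(n_k)}\;\mathbb E\prod_{k<l}\chi(Z\omega_k\omega_l).\tag{12}$$

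Note that $\psi(u)\sim\sqrt u$. By (11), we have $n^{-D/2}\prod_{k<l}\chi(Z\omega_k\omega_l)\leqslant(1+\sqrt{\pi Z/n})^D$, and the second moment of this bound stays bounded in $n$. It follows that, uniformly in $\mathbf n$,

$$\mathbb EN(\mathbf n)=O\Big(n^{d/2}\prod_k(n_k/n)^{-1/2}\Big).\tag{13}$$

If $n_k/n\to\nu_k>0$ for all $k$, then $Z/n\to1$ and $\omega\to\nu$ in probability. So (11), (12) and the same moment bound give

$$\mathbb EN(\mathbf n)\sim(\pi n)^{d/2}\prod_k\nu_k^{(m-1)/2}.\tag{14}$$

By (13), the positive vectors $\mathbf n$ with $\min_kn_k<\varepsilon n$ contribute $O(\sqrt\varepsilon\,n^{m+d/2})$. On the other vectors, (14) holds uniformly and gives a Riemann sum. Letting $\varepsilon\to0$, we obtain $\pi^{d/2}n^{m+d/2}$ times the Dirichlet integral

$$\int\prod_k\nu_k^{(m-1)/2}\,d\nu_1\cdots d\nu_m=\frac{\Gamma((m+1)/2)^{m+1}}{\Gamma((m+1)^2/2)}.$$

Finally, a solution that uses exactly $m'+1$ classes, with $1\leqslant m'<m$, belongs to the same model with $m'$ in place of $m$. By (13), such solutions contribute $O(n^{m'(m'+3)/4})$, which is negligible. Only $m+1$ solutions use a single class. □

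For the three-level chain ($m=2$), the test leaves asymptotically $\frac{2\pi^{3/2}}{105}n^{5/2}$ commitment plans on average. For four levels, it leaves $\frac{\pi^{3/2}}{5040}n^{9/2}$. The corresponding worst-case orders are $n^3$ and $n^6$.

## 4 Extension

Condition (2) says that exchanging the classes of two items decreases $\sum_ip_{\sigma(i)}(y^i)$. We now allow longer exchanges. For $2\leqslant h\leqslant m+1$, call a solution *$h$-stable* if

$$\sum_{v=1}^{\ell}q_{k_vk_{v+1}}(y^{i_v})>0\tag{15}$$

whenever $2\leqslant\ell\leqslant h$, the classes $k_1,\ldots,k_\ell$ are distinct, $k_{\ell+1}=k_1$, and $i_v\in S_{k_v}$. Thus 2-stable means admissible. The tangent argument of [13] shows that these stronger tests are also valid.

**Proposition 4.1.** *Every optimal solution of Problem* (1) *is $(m+1)$-stable.*

*Proof.* Put $A_j=\sum_{\sigma(i)\leqslant j}a_i$. Let $\lambda_j=sb_j^sA_j^{s-1}$ if $A_j>0$, and $\lambda_j=0$ otherwise. Move an item $i\in S_k$ to another nonempty class $l$. This changes only those $A_j$ with $\min\{k,l\}\leqslant j<\max\{k,l\}$, all of which are positive. By strict concavity, the change in $f$ is less than $a_i(q_{kl}(y^i)-q_{kl}(\lambda))$. Optimality therefore gives $q_{kl}(y^i)>q_{kl}(\lambda)$. Summing around a cycle proves (15), since the terms $q_{kl}(\lambda)$ cancel. □

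Let $\mathrm{ex}(m+1,h)$ be the largest number of edges in a simple graph on $m+1$ vertices with no cycle of length at most $h$.

We use Natarajan's lemma [8], in the form of [12, Lemma 29.4]. Let $\mathcal H$ be a family of maps from $n$ items to $K$ classes. Call a set $I$ of items *shattered* if each $i\in I$ can be given two distinct classes so that all $2^{|I|}$ choices are restrictions of members of $\mathcal H$. The lemma states that if no shattered set has more than $r$ items, then $|\mathcal H|\leqslant n^rK^{2r}$.

**Theorem 4.1.** *For fixed $m$ and $2\leqslant h\leqslant m+1$, the maximum number of $h$-stable solutions over all instances with $n$ items is $\Theta(n^{\mathrm{ex}(m+1,h)})$.*

*Proof.* For the upper bound, let $I$ be shattered by the $h$-stable solutions. Form a multigraph on the classes, in which each $i\in I$ is an edge joining its two classes.

Suppose that it has a cycle of length $\ell$, where $2\leqslant\ell\leqslant h$, with $i_v$ joining $k_v$ and $k_{v+1}$. One $h$-stable solution assigns every $i_v$ to $k_v$, and another assigns every $i_v$ to $k_{v+1}$. The first makes the sum in (15) positive. The second, with the cycle reversed, makes it negative. Hence there is no such cycle, and $|I|\leqslant\mathrm{ex}(m+1,h)$. Natarajan's lemma gives the bound.

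For the lower bound, take a graph $G$ with $r=\mathrm{ex}(m+1,h)$ edges and no cycle of length at most $h$. Use the scores (3) for this graph, with $g=\lceil n/r\rceil$ and one fixed choice of $\tau$. As before, put $a_i=1$ and $c_{ji}=\Lambda+\bar p_{ij}-\bar p_{i,j+1}$. The constant $\Lambda$ cancels in (15). We claim that every $\sigma^{\tau'}$ is $h$-stable for this single instance.

Each term $\bar p_{i_vk_v}-\bar p_{i_vk_{v+1}}$ is at least $-mg$. If $k_{v+1}$ is not on the edge of item $i_v$, the term is at least $M-mg$, and the whole sum is at least $M-(m+1)mg>0$. Otherwise, every $\{k_v,k_{v+1}\}$ is an edge of $G$, which forces $\ell=2$. The two items are then $(e,\xi)\in S_k$ and $(e,\xi')\in S_l$, with $k<l$ and $\xi<\xi'$. The sum equals $(l-k)(\xi'-\xi)>0$. This proves the claim.

Delete items until $n$ remain, keeping at least $\lfloor n/r\rfloor$ in each group. At least $(\lfloor n/r\rfloor+1)^r$ different $h$-stable solutions survive. □

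The exponent is $m(m+1)/2$ for $h=2$ and $m$ for $h=m+1$. For $h=3$, it is $\lfloor(m+1)^2/4\rfloor$ by Mantel's theorem. For $h=4$ and $h=5$, it grows like $m^{3/2}$ (see [4]). For every $h\leqslant m$ it exceeds $m$, since a cycle through all the classes has $m+1$ edges. So in the worst case, only the full test reduces the order to $n^m$. For balanced solutions on random data, exchanges of three items already do so.

**Theorem 4.2.** *Assume* (A), *and fix $3\leqslant h\leqslant m+1$ and $0<\varepsilon<1/(m+1)$. The expected number of $\varepsilon$-balanced $h$-stable solutions is $\Theta(n^m)$.*

*Proof.* For each vector of class sizes, the maximizer of $\sum_ip_{\sigma(i)}(y^i)$ is almost surely unique, and is then $h$-stable. There are $\Theta(n^m)$ balanced vectors. This proves the lower bound.

For the upper bound, use the witnesses and thresholds from the proof of Theorem 2.2. Again we may assume $\lambda\in B_\delta$. For a balanced 3-stable solution, let

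$$\gamma=\max_{k<l}\Big(\min_{i\in S_l}q_{lk}(y^i)-t_{lk}\Big).$$

For every ordered pair $(k,l)$, the minimum of $q_{kl}$ over $S_k$ lies between $t_{kl}$ and $t_{kl}+\gamma$. Apply (15) to the minimizing items around a triangle, in both directions. This gives $|\eta_{jk}+\eta_{kl}+\eta_{lj}|\leqslant3\gamma$ for every triple. Hence $\gamma\geqslant\kappa\|\eta\|$ for a constant $0<\kappa\leqslant1$.

It follows that, for some $k<l$, no item other than a witness lies in the slab

$$\{y\in C_l(t):q_{lk}(y)<t_{lk}+\kappa\|\eta\|\}.$$

Suppose that $\|\eta\|\leqslant\delta/4$. In the coordinates $z_u=q_{lu}(y-\lambda)$, the slab contains the box

$$\eta_{lk}<z_k<\eta_{lk}+\kappa\|\eta\|,\qquad \delta/4\leqslant z_u\leqslant\delta/2\quad(u\ne k,l).$$

Its mass is therefore at least a constant times $\|\eta\|$. If $\|\eta\|>\delta/4$, Lemma 2.1(b) bounds the uncovered mass below by a positive constant.

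Since $\eta$ is bounded, in either case the remaining items meet the required conditions with probability $O(e^{-\kappa'n\|\eta\|})$, for some $\kappa'>0$. As in (7), the expected number of solutions is

$$O\Big(n^D\int_{\mathbb R^d}e^{-\kappa'n\|\eta\|}\,d\eta\Big)=O(n^{D-d})=O(n^m).\qquad\square$$

Theorems 2.2 and 4.2 measure how the equivalence of Saks and Yu [11] fails on a finite sample from a cube. Among balanced solutions, the pairwise test leaves on average a factor of order $n^{m(m-1)/4}$ more solutions than the full cyclic test, while the test with three items leaves only a bounded factor more.
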